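\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\mathsf{m}}

\begin{document}

\title[Sums of unimodal mixtures]{Sums of unimodal mixtures: Kolmogorov's uniform problem in Hellinger and total variation distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we study sums of $n$ independent copies of a real random variable whose law is a mixture of at most $k$ unimodal laws. Mixtures of $k$ bilateral gamma laws and laws supported on $k$ points are examples. We show that such a sum is within $C(k^{5/6}n^{-2/3}+k^{3/2}n^{-1})$ of a translated compound Poisson law, in both Hellinger and total variation distances. The constant is absolute, and no moment is assumed. Next, for all $k\ge2$, we prove that this bound, truncated at one, is the exact order of the worst-case Hellinger distance to the infinitely divisible laws. In total variation, it is exact up to a factor $\log^{5/2}(n+1)$, and the order is exactly $n^{-2/3}$ for each fixed $k\ge2$. It follows that Kolmogorov's uniform limit theorem holds in total variation on this class if and only if $k=o(n^{2/3})$. Finally, we discuss mixed bilateral gamma stock models.
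\end{abstract}

\maketitle

\section{Introduction}
\noindent
The approximation of sums of independent random variables (r.v.s) by infinitely divisible (ID) laws is a classical topic, see \cite{AZ} and \cite{CN}. Kolmogorov \cite{Kol} discovered that the $n$-fold convolution $F^n$ approaches the class of ID laws in the Kolmogorov distance, uniformly over all laws $F$ on the line. Arak \cite{Arak} proved that the exact order is $n^{-2/3}$.

The total variation distance behaves differently. Prokhorov \cite{Pro} proved convergence for a fixed $F$ that is discrete or has an absolutely continuous component, but Zaitsev \cite{Zai} found an $F$ whose convolution powers stay away from the ID laws. For binomial laws, Presman \cite{Pre} obtained the uniform bound $Cn^{-2/3}$, which matches, up to logarithms, an earlier lower bound of Meshalkin \cite{Mes}. These two results are the closest to ours. For lattice vectors, there are total variation bounds for Poisson \cite{Roos}, discrete normal \cite{BLX} and, under symmetry, compound Poisson \cite{CJ} approximations. They involve characteristics of $F$. One is thus led to ask how irregular $F$ may be before the uniform theorem fails in total variation.

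Our starting point is the work of Barman and Vellaisamy \cite{BV} on linear combinations of bilateral gamma (BG) r.v.s. They represent such a combination as a mixture of BG laws, approximate it by compound Poisson laws of intensity $m$ with Kolmogorov error $O(m^{-1/5})$, and use it in the stock models of K\"uchler and Tappe \cite{KT}. Their mixtures are ID, whereas a general mixture of BG laws need not be. Every component of such a mixture is, however, unimodal. We show that the number of components alone controls the error of ID approximation for the sums.

In this paper, $\mathcal U_k$ denotes the class of mixtures of at most $k$ unimodal laws on $\R$. For the Hellinger distance $d_H$, let
\[
\Psi_H(n,k)=\sup_{F\in\mathcal U_k}\ \inf_{D\text{ is ID}}d_H(F^n,D),
\]
and define $\Psi_{TV}(n,k)$ similarly. We prove that, for all $n\ge1$ and $k\ge2$,
\begin{equation}\label{main}
\Psi_H(n,k)\asymp\min\{1,\eps(n,k)\},\qquad
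\eps(n,k):=\frac{k^{5/6}}{n^{2/3}}+\frac{k^{3/2}}{n},
\end{equation}
with absolute constants. The upper bound also holds for $\Psi_{TV}$. So does the lower bound, up to a factor $\log^{5/2}(n+1)$, which is not needed for bounded $k$. Moreover, $\Psi_{TV}(n,k_n)\to0$ if and only if $k_n=o(n^{2/3})$. We know of no published result that gives the joint order in $n$ and $k$, even for laws supported on $k$ points.

The two terms in \eqref{main} are equal at $k=\sqrt n$, and they have different origins. The numbers of summands drawn from the components are negatively correlated. An ID law can imitate this only by jumps with negative coordinates, compensated by a translation. The first term is the cost of making the translation integral. The second is the cost of the negative jumps themselves.

The plan is as follows. Section \ref{pre} collects the preliminary results. In Section \ref{upper}, we construct the approximating law. Section \ref{lower} contains the lower bounds, and Section \ref{stock} treats mixed BG stock models.

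\section{Preliminary results}\label{pre}
\noindent
Throughout, $c$ and $C$ are positive absolute constants, which may change from line to line. Products and powers of measures are convolutions, and $\check A$ is the image of $A$ under $x\mapsto-x$.

\subsection{Unimodal mixtures and compound Poisson laws}
By Khinchine's theorem \cite[Section V.9]{Fel}, a law is unimodal with mode $x$ if and only if it is the law of $x+UZ$, where $U$ is uniform on $[0,1]$ and independent of $Z$. Point masses are included. Hence each $F\in\mathcal U_k$ is the law of
\begin{equation}\label{khin}
x_I+UZ,\qquad I\in\{1,\dots,k\},
\end{equation}
where $x_1,\dots,x_k$ are constants and $U$ is independent of $(I,Z)$.

For a finite measure $\nu$ of mass $|\nu|$, let $\CP(\nu)=e^{-|\nu|}\sum_{j\ge0}\nu^j/j!$. We call $\delta_s\CP(\nu)$ a translated compound Poisson (TCP) law. It is ID, and every ID law with an atom is TCP \cite[Theorem 27.4]{Sato}.

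\subsection{Probability metrics}
For probability measures $\mu,\mu'$, let
\[
d_{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|,\qquad
d_H(\mu,\mu')^2=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2 .
\]
Then $\frac12d_H^2\le d_{TV}\le d_H$. Both metrics decrease under Markov kernels, and in particular under convolution. Also, $d_H^2$ is jointly convex, and subadditive on product measures. The triangle and Cauchy--Schwarz inequalities give
\begin{align}
\big|\|f\|_{L^2(\mu)}-\|f\|_{L^2(\mu')}\big|&\le \|f\|_\infty\, d_H(\mu,\mu'),\label{H1}\\
\Big|\int f\,d(\mu-\mu')\Big|&\le\big(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\mu')}\big)\,d_H(\mu,\mu').\label{H2}
\end{align}
The relative entropy of $\mathrm{Bin}(N,p)$ with respect to $\mathrm{Poi}(Np)$ is at most $p^2/(1-p)$, see \cite[Theorem 1]{KHJ}. Since relative entropy dominates $d_H^2$,
\begin{equation}\label{BP}
d_H\big(\mathrm{Bin}(N,p),\mathrm{Poi}(Np)\big)\le2p,\qquad p\le\tfrac12 .
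\end{equation}

\subsection{Gaussian smoothing}
On a Euclidean space, let $\gamma_t$ be the centered Gaussian law with covariance $t\,\mathrm{Id}$, and let $\phi_t$ be its density.

\begin{lem}\label{edge}
Let $f_m$ be the density of a sum of $m$ independent r.v.s that are all uniform on $[0,1]$, or all uniform on $\{0,1\}$. The reference measure is Lebesgue measure in the first case and counting measure on $\Z$ in the second. There is a probability measure $\Theta_m$ on $\R$ such that $\|f_m-\phi_{m/24}*\Theta_m\|_{L^1}\le Cm^{-12}$.
\end{lem}
\begin{proof}
We may assume that $m$ is large. Let $v\in\{\frac1{12},\frac14\}$ be the variance of a summand, and let $y=(x-m/2)/\sqrt m$. The local Edgeworth expansion \cite[Chapter VII, Theorems 13 and 15]{Pet} gives, uniformly in $x$,
\[
f_m(x)=m^{-1/2}(\mathcal E_m\phi_v)(y)+O(m^{-13}),\qquad
\mathcal E_m=1+\sum_{j=1}^{26}m^{-j/2}Q_j(d/dy),
\]
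where the $Q_j$ are fixed polynomials without constant term. Now $\mathcal E_m\phi_v=\phi_{1/24}*\mathcal E_m\phi_{v-1/24}$. The function $\mathcal E_m\phi_{v-1/24}$ has integral one and is positive on $|y|\le\log m$. Its $L^1$ norm outside this interval is $O(m^{-13})$. Restrict it to the interval, normalize it, and return to the variable $x$. This defines $\Theta_m$. The error is uniformly $O(m^{-13})$ on $[0,m]$, and it has exponentially small mass outside $[0,m]$.
\end{proof}

Tensors carry the Hilbert--Schmidt norm. For a signed measure $\omega$ of bounded support, let $\mm_j(\omega)=\int h^{\otimes j}\omega(dh)$. The cumulants of $D=\delta_s\CP(\nu)$ are $\kappa_1(D)=s+\mm_1(\nu)$ and $\kappa_j(D)=\mm_j(\nu)$ for $j\ge2$.

\begin{lem}\label{gauss}
\textup{(i)} If $D_0,D_1$ are TCP laws with bounded jumps, then
\[
d_H(D_0\gamma_t,D_1\gamma_t)^2\le\sum_{j\ge1}\frac{\|\kappa_j(D_1)-\kappa_j(D_0)\|^2}{t^j\,j!}.
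\]
\textup{(ii)} If $A$ is a centered law of bounded support, then
\[
d_H(A\gamma_t,\CP(A)\gamma_t)\le\sum_{j\ge2}\frac{\|\mm_j(A)\|^2}{(t/2)^j\,j!}.
\]
\end{lem}
\begin{proof}
For a probability measure $\Theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\int\frac{\big(\Theta*(|g|\phi_t)\big)^2}{\Theta*\phi_t}\le\int g^2\phi_t .
\end{equation}
The functions $\phi_t(\cdot-h)/\phi_t$ have inner products $e^{\langle h,h'\rangle/t}$ in $L^2(\gamma_t)$. Their Hermite component of degree $j$ is the image of $h^{\otimes j}$ under a linear map that multiplies the norms of symmetric tensors by $(t^jj!)^{-1/2}$. The component of degree one is $-\langle h,\nabla\phi_t\rangle/\phi_t$.

(i) Interpolate the translations and the L\'evy measures linearly, and let $f_u=D_u*\phi_t$ for $0\le u\le1$. Then $\partial_uf_u=D_u*(g\phi_t)$, where
\[
g\phi_t=-\langle s_1-s_0,\nabla\phi_t\rangle+\int\big(\phi_t(\cdot-h)-\phi_t\big)(\nu_1-\nu_0)(dh).
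\]
The series in (i) equals $\int g^2\phi_t$. By \eqref{CS}, it bounds $\|\partial_u\sqrt{f_u}\|_2^2$. Integration over $u$ proves (i).

(ii) We have $\CP(A)-A=(A-\delta_0)^2\int_0^1(1-u)\CP(uA)\,du$. The integral is a positive measure bounded by $\CP(A)$, since $\CP(uA)\le e^{1-u}\CP(A)$. As $d_H^2$ is at most the $\chi^2$ divergence, \eqref{CS} bounds the distance in (ii) by $\|g\|_{L^2(\gamma_t)}$, where $g\phi_t=(A-\delta_0)^2*\phi_t$. Write $(A-\delta_0)*\phi_{t/2}=g_0\phi_{t/2}$. For independent $W_1,W_2\sim\gamma_{t/2}$, we have $g(W_1+W_2)=\E[g_0(W_1)g_0(W_2)\mid W_1+W_2]$. Hence $\|g\|_{L^2(\gamma_t)}\le\|g_0\|^2_{L^2(\gamma_{t/2})}$, which is the series in (ii).
\end{proof}

\section{Compound Poisson approximation of the sums}\label{upper}
\noindent
In this section, we prove the upper bound. The removal of a rare part of $F$ goes back to Kolmogorov \cite{Kol} and Le Cam \cite{LeCam}. Presman \cite{Pre} fitted the cumulants of a binomial law by a translation and a few integer jumps. The passage between lattice and Gaussian laws by Markov kernels is in the spirit of Carter \cite{Car}.

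\begin{thm}\label{thmU}
Let $n,k\ge1$ and $F\in\mathcal U_k$. There is a TCP law $D$ such that
\[
d_{TV}(F^n,D)\le d_H(F^n,D)\le C\,\eps(n,k).
\]
\end{thm}

\subsection{Notations}
Write $\eps=\eps(n,k)$. We may assume that $\eps$ is smaller than a suitable absolute constant. Then $n$ is large and $k\le n^{2/3}$. Let
$\lambda_*=n\eps/k=n^{1/3}k^{-1/6}+k^{1/2}$. We shall use
\begin{equation}\label{par}
\lambda_*\ge\max\{n^{1/4},\sqrt k\},\qquad k\le\frac{n\eps}{\sqrt k},\qquad
\frac{k^{5/2}}{n^2}\le\eps^3,\qquad \lambda_*^{-2}\le\frac{\eps}{\sqrt k}.
\end{equation}

Lift \eqref{khin} to the vector $(e_I,UZ)$ in the group $G=\Z^k\times\R$. The homomorphism $(z,y)\mapsto\sum_iz_ix_i+y$ maps TCP laws to TCP laws and decreases $d_H$. So it suffices to treat the lifted law, which we again call $F$. The \emph{level} of $(z,y)$ is $\sum_iz_i$.

Choose $r\ge0$ with $\Pb(|Z|>r)\le\eps\le\Pb(|Z|\ge r)$. Define
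\[
p_i=\Pb(I=i,|Z|\le r),\quad \lambda_i=np_i,\quad J=\{i:\lambda_i\ge\lambda_*\},\quad
\sigma^2=n\E\min(Z^2,r^2).
\]
Note that $\sigma^2\ge n\eps r^2$. Write $F=(1-p)A+pB$, where $A$ is the conditional law given $\{I\in J,|Z|\le r\}$. Then $p\le2\eps\le1/100$.

Let $V=\R^J\times\R$, with the Euclidean norm
\[
|(z,y)|^2=\sum_{i\in J}\frac{z_i^2}{\lambda_i}+\frac{y^2}{\sigma^2}.
\]
If $r=0$, we take $V=\R^J\times\{0\}$ and omit the last term. From now on, $\gamma_t$ is the Gaussian law on $V$. Let $X\sim A$ and $Y=X-\E X$. Then $|X|^2\le2/\lambda_*$, and $\E\langle v,X\rangle^2\le4|v|^2/n$ for $v\in V$. Hence
\begin{equation}\label{Y}
|Y|\le\rho:=3\lambda_*^{-1/2},\qquad |\E X|\le\frac2{\sqrt n},\qquad \E|Y|^2\le\frac{8k}n.
\end{equation}
For any random tensor $\Xi$, the Cauchy--Schwarz inequality, applied to each coordinate of $\Xi$, gives
\begin{equation}\label{bes}
\|\E[Y\otimes\Xi]\|^2\le\frac4n\E\|\Xi\|^2 .
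\end{equation}
In particular,
\begin{equation}\label{Ymom}
\|\E Y^{\otimes j}\|\le C\rho^{j-2}\sqrt k/n,\qquad j\ge2 .
\end{equation}

\subsection{A smoothing inequality}
Let $m=\lfloor n/20\rfloor$.

\begin{pro}\label{smooth}
There is an absolute constant $t>0$ such that, for any laws $\mu,\mu'$ on $G$ that are carried by one and the same level,
\[
d_H(\mu F^m,\mu'F^m)\le\sqrt2\,d_H(\mu\gamma_t,\mu'\gamma_t)+C/n .
\]
\end{pro}
\begin{proof}
Say that a law $\Phi$ \emph{contains} a law $\Phi'$ if $d_{TV}(\Phi,\Phi'\Theta)\le Cn^{-2}$ for some law $\Theta$. In that case $d_H(\mu\Phi,\mu'\Phi)\le d_H(\mu\Phi',\mu'\Phi')+C/n$.

\emph{Step 1.} Let $\Pi=\CP(\frac m4F)$, and let $\pi_j$ be the probabilities of $\mathrm{Poi}(m/2)$. Different values of $j$ put $\mu F^j$ and $\mu'F^j$ on different levels. Therefore
\[
d_H(\mu\Pi^2,\mu'\Pi^2)^2=\sum_j\pi_j\,d_H(\mu F^j,\mu'F^j)^2\ge\tfrac12\,d_H(\mu F^m,\mu'F^m)^2,
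\]
because the distances decrease in $j$ and $\sum_{j\le m}\pi_j\ge\frac12$.

\emph{Step 2.} We show that $\Pi$ contains $\mathcal N(0,2c_1\sigma^2)$, acting on the last coordinate, for an absolute $c_1>0$. Assume $r>0$. For $z\ne0$, let $z^\flat$ be the largest number $r2^{-l}$, $l\ge0$, that does not exceed $|z|$. The uniform law between $0$ and $z$ dominates one half of a mixture of translates of the uniform law on $[0,z^\flat]$. Thus
\[
\frac m4F\ge\sum_{l\ge0}\mu_lU_lR_l,\qquad \mu_l=\frac m8\Pb(Z\neq0,\ Z^\flat=r2^{-l}),
\]
where $U_l$ is uniform on $\{0\}\times[0,r2^{-l}]$ and the $R_l$ are laws on $G$. Since $z^\flat\ge\frac12\min(|z|,r)$, we have $\sum_l\mu_lr^24^{-l}\ge c\sigma^2$.

The indices with $\mu_l<n^{1/4}$ contribute at most $2n^{1/4}r^2\le2n^{-1/12}\sigma^2$ to this sum. There are at most $n$ other indices. For each of them, $\CP(\mu_lU_lR_l)$ has the factor $U_l^{\lfloor\mu_l/2\rfloor}$ up to an exponentially small error. By Lemma \ref{edge}, it has a Gaussian factor of variance $\lfloor\mu_l/2\rfloor r^24^{-l}/24$, up to an error $Cn^{-3}$. The claim follows.

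\emph{Step 3.} For $i\in J$, let $v_i=\E[Z^2\mid I=i,|Z|\le r]$. Then $\sum_i\lambda_iv_i\le\sigma^2$. By Markov's inequality, $F\ge\frac12\sum_{i\in J}p_i\,\delta_{e_i}\otimes H_i$, where $H_i$ is a law on $\{y:y^2\le2v_i\}$. So $\Pi\,\mathcal N(0,c_1\sigma^2)$ has the factor
\[
\prod_{i\in J}\Big(\CP\big(\tfrac1{200}\delta_{e_i}\otimes H_i\big)\,\mathcal N(0,c_1v_i)\Big)^{\lfloor\lambda_i\rfloor}.
\]
As measures, $\mathcal N(y,w)\ge2^{-1/2}e^{-y^2/w}\mathcal N(0,w/2)$. Hence the law in the large parentheses dominates
$c_2\,\frac12(\delta_0+\delta_{e_i})\otimes\mathcal N(0,c_1v_i/2)$ for an absolute $c_2>0$. This also holds when $v_i=0$. Let $m_i=\lfloor c_2\lambda_i/3\rfloor$. By Chernoff's bound and Step 2, $\Pi^2$ contains
\[
\Phi=\bigotimes_{i\in J}\mathrm{Bin}(m_i,\tfrac12)\otimes\mathcal N(0,c_1\sigma^2).
\]

\emph{Step 4.} Let $w_i=m_i/48$. Consider the Markov kernel that sends $y\in\R$ to $x\in\Z$ with probability proportional to $(\phi_{w_i}*\Theta_{m_i})(x-y)$. By Poisson summation, the normalizing constant is $1+O(e^{-w_i})$, uniformly in $y$. By Lemma \ref{edge} and \eqref{par}, for every integer $z$, this kernel sends $\mathcal N(z,w_i)$ to within $Cn^{-3}$ of $\delta_z\mathrm{Bin}(m_i,\frac12)$ in total variation. Applying these kernels to the coordinates in $J$, we get
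\[
d_H(\mu\Phi,\mu'\Phi)\le d_H(\mu\gamma',\mu'\gamma')+C/n,\qquad
\gamma'=\bigotimes_{i\in J}\mathcal N(0,w_i)\otimes\mathcal N(0,c_1\sigma^2).
\]
Finally, $\gamma_t$ is a factor of $\gamma'$ for a small absolute $t$.
\end{proof}

\subsection{Construction of the L\'evy measure}
For tensors of order $j$, we write $T\equiv T'$ if $\|T-T'\|\le C^j\eps$.

\begin{pro}\label{constr}
Let $N\in[n/3,n]$ be an integer, and let $N'=N(1-2p)$. There are a law $A_0$ on $G$, a point $s\in G\cap V$ of level $N$, and a finite measure $\nu\ge\frac N5A\check A_0$ on a bounded set of points of level zero in $G\cap V$, such that $D_0=\delta_s\CP(\nu)$ satisfies
\[
\kappa_1(D_0)=N\E X,\qquad \kappa_2(D_0)\equiv N'\E Y^{\otimes2},\qquad
\kappa_j(D_0)\equiv N\E Y^{\otimes j}\quad(j\ge3).
\]
\end{pro}
\begin{proof}
Let $a^2=800\eps/\sqrt k$, $L=\{y:|y|>a\}$, $S=V\setminus L$ and $q=\Pb(Y\in L)$. By \eqref{par} and \eqref{Y},
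\begin{equation}\label{q}
q\le\frac{k^{3/2}}{100\,n\eps}\le\frac1{100},\qquad \sqrt{kq/n}\le\eps .
\end{equation}
Let $A_0$ be the law of $X$ given $Y\in S$, and let $Y'$ have the law of $Y$ given $Y\in S$. Below, $Y$, $Y'$ and their copies $Y_i$, $Y_i'$ are independent. Their differences are points of $G$ of level zero. Since $\E[Y\one_S(Y)]=-\E[Y\one_L(Y)]$, inequality \eqref{bes} gives
\begin{equation}\label{Yp}
|\E Y'|\le C\sqrt{q/n},\qquad \|\E Y'^{\otimes j}\|\le C\sqrt k/n\quad(j\ge2).
\end{equation}
By \eqref{Y} and \eqref{bes}, we also have
\begin{equation}\label{four}
\E[w(Y)Y^{\otimes j}]\equiv0\quad\text{if } j\ge4\text{ and }|w(Y)|\,|Y|^2\le Cn\eps/\sqrt k .
\end{equation}
This applies, in particular, when $|w|\le Cn\one_S$.

\emph{Step 1: ordered differences.} Let $\chi(y_1,y_2)$ be $1$, $\frac12$ or $0$ according as $|y_1|$ is larger than, equal to or smaller than $|y_2|$. Define
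\[
\int f\,d\nu_1=N'\,\E\big[f(Y_1-Y_2)\,\chi(Y_1,Y_2)\one_L(Y_1)\big].
\]
By symmetry,
\begin{equation}\label{n12}
\mm_2(\nu_1)=N'\E Y^{\otimes2}-N'(1-q)^2\operatorname{Cov}(Y').
\end{equation}
For $j\ge3$, expand $(Y_1-Y_2)^{\otimes j}$ into $2^j$ terms. Up to sign and a permutation of factors, a mixed term contributes $N'\E[Y_1^{\otimes j_1}\otimes\Xi]$, where $j_1,j_2\ge1$ and
\[
\Xi=\one_L(Y_1)\,\E\big[Y_2^{\otimes j_2}\chi(Y_1,Y_2)\mid Y_1\big].
\]
If $j_2\ge2$, then \eqref{bes} gives $\|\Xi\|\le C\one_L(Y_1)\sqrt k/n$. If $j_2=1$, we may replace $\chi$ by $\chi-1$, because $\E Y_2=0$. Then $\|\Xi\|\le2\sqrt{q/n}$, and also $j_1\ge2$. In both cases, a second use of \eqref{bes} bounds the contribution by $C\sqrt{kq/n}\le C\eps$.

For $y\in L$, let $u(y)=\E\chi(Y,y)$. Then $u(y)\le\min\{q,8k/(n|y|^2)\}$. The two pure terms contribute
\[
N'\,\E\Big[Y^{\otimes j}\Big(\big(1-u+(-1)^ju\big)\one_L+(-1)^jq\one_S\Big)(Y)\Big].
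\]
Put $g=(2Np+2N'u)\one_L$. Then $0\le g\le N/25$ and $g(Y)|Y|^2\le Ck\le Cn\eps/\sqrt k$. By \eqref{four}, we obtain $\mm_j(\nu_1)\equiv N\E Y^{\otimes j}$ for $j\ge4$. For $j=3$,
\begin{equation}\label{n13}
\mm_3(\nu_1)\equiv N\E Y^{\otimes3}-\E[g(Y)Y^{\otimes3}]-(N+N'q)(1-q)\E Y'^{\otimes3}.
\end{equation}

\emph{Step 2: the second and third cumulants.} For a function $w$, define $\omega_w$ by $\int f\,d\omega_w=\E[w(Y)f(Y-Y')]$. Suppose that
\begin{equation}\label{adm}
0\le w\le\tfrac N{25}\one_L,\qquad w(Y)|Y|^2\le Cn\eps/\sqrt k .
\end{equation}
By \eqref{bes}, $\|\E[w(Y)Y^{\otimes j_1}]\|$ is at most $C\sqrt{nq}$ for $j_1\ge1$, and at most $C\sqrt k$ for $j_1\ge2$. By \eqref{q} and \eqref{Yp}, each mixed term of $\mm_j(\omega_w)$, $j\ge3$, has norm at most $C\eps$. With \eqref{four}, this gives
\begin{equation}\label{om}
\mm_3(\omega_w)\equiv\E[w(Y)Y^{\otimes3}]-\E w(Y)\,\E Y'^{\otimes3},\qquad \mm_j(\omega_w)\equiv0\quad(j\ge4).
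\end{equation}
The function $g$ satisfies \eqref{adm}. Define the signed measure
\[
\nu_2=\int\big(\tfrac14\delta_{2h}-\delta_h\big)\,\omega_g(dh),
\]
for which $\mm_j(\nu_2)=(2^{j-2}-1)\mm_j(\omega_g)$. Next, writing $\mathcal L$ for the law, let
\[
\nu_3=\alpha\,\mathcal L(Y_1'-Y_2')+\beta\,\mathcal L(3Y_1'-Y_2'-Y_3'-Y_4'),
\]
where
\[
24\beta=(N+N'q)(1-q)+\E g(Y),\qquad 2\alpha+12\beta=N'(1-q)^2 .
\]
Since $p,q\le1/100$, we have $0\le24\beta\le1.01N$ and $\alpha\ge N/5$. Moreover,
\[
\mm_2(\nu_3)=N'(1-q)^2\operatorname{Cov}(Y'),\qquad
\mm_3(\nu_3)=24\beta\,\E(Y'-\E Y')^{\otimes3}\equiv24\beta\,\E Y'^{\otimes3},
\]
by \eqref{q} and \eqref{Yp}. Both jumps in $\nu_3$ have norm at most $6\min(a,\rho)$, and second moment at most $C/n$ in each unit direction. The proof of \eqref{bes} therefore gives $\|\mm_j(\nu_3)\|\le Ca^2\sqrt k\le C\eps$ for $j\ge4$. By \eqref{n12}, \eqref{n13} and \eqref{om}, the measure $\nu_1+\nu_2+\nu_3$ has the required moments of all orders $j\ge2$.

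\emph{Step 3: rounding the translation.} The vector $s^*=N\E X-\mm_1(\nu_1+\nu_2+\nu_3)$ has level $N$, but it need not lie in $G$. Let $J_1=\{i\in J:\lambda_i^{-1/2}>2a\}$. Since $|\E X|\le a$, the event $I\in J_1$ implies $Y\in L$.

Note that $Y$ determines $I$. Let $g_1(Y)=(1-p)(\lceil s_i^*\rceil-s_i^*)/p_i$ if $I=i\in J_1$, and let $g_1$ vanish otherwise. Then $g_1\le n/\lambda_*$, so $g_1$ satisfies \eqref{adm}, by \eqref{par}. Put
\[
\nu_4=\int\big(\tfrac13\delta_{-h}+\tfrac16\delta_{2h}-\delta_h\big)\,\omega_{g_1}(dh).
\]
Then $\mm_2(\nu_4)=0$, $\mm_3(\nu_4)=0$, and $\mm_j(\nu_4)\equiv0$ for $j\ge4$. Also, $\mm_1(\nu_4)=-\mm_1(\omega_{g_1})$. The coordinates in $J_1$ vanish under $A_0$. Hence the $i$th coordinate of $s^{**}=s^*-\mm_1(\nu_4)$ is $\lceil s^*_i\rceil$ for $i\in J_1$.

The coordinates of $s^{**}$ in $J\setminus J_1$ now have an integer sum. Round each of them up or down, preserving this sum. This gives a point $s\in G\cap V$ of level $N$. The vector $\tau=s^{**}-s$ satisfies $|\tau_i|<1$ and $\sum_i\tau_i=0$. Let
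\[
\nu_5=\Big(\sum_i\tau_i^+\Big)^{-1}\sum_{i,i'}\tau_i^+\tau_{i'}^-\,\delta_{e_i-e_{i'}},
\]
with $\nu_5=0$ if $\tau=0$. Then $\mm_1(\nu_5)=\tau$ and $\int\langle v,h\rangle^2\nu_5(dh)\le8a^2|v|^2$. The jumps have norm at most one. So, for $j\ge2$,
\[
\|\mm_j(\nu_5)\|^2=\iint\langle h,h'\rangle^j\,d\nu_5\,d\nu_5\le\|\mm_2(\nu_5)\|^2\le Cka^4\le C\eps^2 .
\]
Thus $\nu=\nu_1+\dots+\nu_5$ and $s$ give the stated cumulants.

\emph{Step 4: positivity.} Let $\Omega=\omega_{\one_L}$. Then $\nu_1\ge N'(1-q)\Omega$ and $\nu_2+\nu_4\ge-\frac{2N}{25}\Omega$. Since $A\check A_0=\Omega+(1-q)A_0\check A_0$, we obtain
$\nu\ge\frac N2\Omega+\frac N5A_0\check A_0\ge\frac N5A\check A_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thmU}}
Let $t$ be as in Proposition \ref{smooth}. For $N$ and $D_0$ as in Proposition \ref{constr}, put
\[
D_{(N)}=\CP(NpB\check A)\,D_0 .
\]
This TCP law is carried by level $N$. We first show that
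\begin{equation}\label{sm}
d_H(F^N\gamma_t,D_{(N)}\gamma_t)\le C\eps .
\end{equation}
The law $F^N$ is the mixture of $B^lA^{N-l}$ with $l\sim\mathrm{Bin}(N,p)$. The law $D_{(N)}$ is the mixture of $B^l\check A^lD_0$ with $l\sim\mathrm{Poi}(Np)$. By \eqref{BP} and convexity, the distance in \eqref{sm} is at most
\[
2p+\Big(\E\,d_H(A^{N-l}\gamma_t,\check A^lD_0\gamma_t)^2\Big)^{1/2},\qquad l\sim\mathrm{Bin}(N,p).
\]
Replace each factor $A$ by $\delta_{\E X}\CP(\mathcal L(Y))$, and each $\check A$ by the reflection of this law. By Lemma \ref{gauss}(ii) and \eqref{Ymom}, the $N$ replacements cost at most $CNk/n^2\le C\eps$.

We are left with two TCP laws having the same mean. Up to $\equiv$, the difference of their $j$th cumulants is $2(Np-l)\E Y^{\otimes2}$ for $j=2$, zero for odd $j$, and $-2l\,\E Y^{\otimes j}$ for even $j\ge4$. Since $\rho^2\sqrt k\le9$, Lemma \ref{gauss}(i) and \eqref{Ymom} bound their squared distance, after convolution with $\gamma_t$, by
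\[
C\Big(\eps^2+\frac{k(l-Np)^2}{n^2}+\frac{l^2}{n^2}\Big).
\]
The expectation of this is at most $C(\eps^2+kp/n+p^2)\le C\eps^2$. This proves \eqref{sm}. Proposition \ref{smooth} now gives $d_H(F^NF^m,D_{(N)}F^m)\le C\eps$.

Since $A\ge(1-q)A_0$, the L\'evy measure of $D_{(N)}$ dominates $\frac N5F\check A_0$. A Poisson r.v.\ with mean $N/5\ge n/15$ is less than $m$ with exponentially small probability. So $D_{(N)}$ contains $F^m$, in the sense of the proof of Proposition \ref{smooth}. Write $n=N_1+N_2$ with $N_1,N_2\ge n/3$, and let $D=D_{(N_1)}D_{(N_2)}$. Then
\begin{align*}
d_H(F^n,D)&\le d_H(F^{N_1}F^{N_2},D_{(N_1)}F^{N_2})+d_H(F^{N_2}D_{(N_1)},D_{(N_2)}D_{(N_1)})\\
&\le\sum_{i=1}^2d_H(F^{N_i}F^m,D_{(N_i)}F^m)+\frac Cn\le C\eps .
\end{align*}
The theorem is proved. \qed

\section{Lower bounds for infinitely divisible approximation}\label{lower}
\noindent
In this section, we compare multinomial laws with arbitrary ID laws.

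\begin{thm}\label{thmL}
For all $n\ge1$ and $k\ge2$,
\begin{gather*}
\Psi_H(n,k)\ge c\min\{1,\eps(n,k)\},\\
\Psi_{TV}(n,k)\ge c\max\Big\{n^{-2/3},\ \frac{\min\{1,\eps(n,k)\}}{\log^{5/2}(n+1)}\Big\}.
\end{gather*}
These bounds remain true if the suprema are restricted to laws supported on at most $k$ points.
\end{thm}

The main difficulty is to accumulate the errors of many coordinates. A single rare jump can change all the marginals of an ID law, while it hardly changes the law itself. We show that such jumps can be deleted.

\subsection{Deletion of jumps}
If $D=\delta_s\CP(\nu)$ and $0\le\nu'\le\nu$, we say that $D'=\delta_s\CP(\nu')$ is obtained by deleting mass $w=|\nu-\nu'|$. Since $D\ge e^{-w}D'$, we have $d_{TV}(D,D')\le w$ and $d_H(D,D')\le\sqrt{2w}$.

\begin{lem}\label{jump}
Let $D=\delta_s\CP(\nu)$ and $P$ be laws on $\R$ or $\Z^d$ with $d_{TV}(D,P)\le1/10$. Let $E,W$ be Borel sets such that $D(E^c)<1/30$, and $P(E-h)\le1/4$ for all $h\in W$. Then $\nu(W)\le3D(E^c)$.
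\end{lem}
\begin{proof}
Take a measure $\nu_1\le\one_W\nu$ of mass $w=\min\{\nu(W),1/10\}$, and delete it to obtain $D'$. Then $d_{TV}(D',P)\le1/5$ and $D\ge e^{-w}D'\nu_1$. So $D(E^c)\ge e^{-w}w(1-\frac14-\frac15)\ge w/3$. This forces $w<1/10$, and hence $w=\nu(W)$.
\end{proof}

Let $\lambda\ge1$, $P=\mathrm{Poi}(\lambda)^{\otimes d}$ and $\theta_0=1/(20\sqrt\lambda)$. Let $\mathcal H$ be the complex $L^2$ space on $\{1,\dots,d\}\times[-\theta_0,\theta_0]$, for the product of counting measure and the uniform probability measure. For $x\in\Z^d$, define $u(x)\in\mathcal H$ by $u(x)(i,\theta)=e^{\ii\theta x_i}$. For a law $D$ on $\Z^d$, the element $\widehat D=\int u\,dD$ lists the characteristic functions of the marginals.

The use of the minimax theorem to choose the deleted part below follows the idea of the Maurey--Nikishin factorization \cite{Mau}. It also appears in robust estimation \cite{SCV}.

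\begin{pro}\label{bessel}
Let $D$ be a TCP law on $\Z^d$ whose L\'evy measure $\nu$ has finite support. Let $\eta>0$ be smaller than a suitable absolute constant.
\begin{itemize}
\item[(i)] If $d_H(D,P)\le\eta$, one can delete mass at most $C\eta^2$ and obtain a law $D'$ with $\|\widehat{D'}-\widehat P\|\le C\eta$.
\item[(ii)] If $d_{TV}(D,P)\le\eta$, one can delete mass at most $C\eta$ and obtain a law $D''$ with $\|\widehat{D''}-\widehat P\|\le C\eta\log^{3/2}(1/\eta)$.
\end{itemize}
\end{pro}
\begin{proof}
Let $v(h)=u(h)-1$. Let $\mathcal M$ be the set of positive operators of trace at most one on the finite-dimensional span of $\{v(h):h\in\operatorname{supp}\nu\}$, extended by zero on its orthogonal complement. For $M\in\mathcal M$, write $\|f\|_M^2=\langle Mf,f\rangle$.

Let $X\sim P$, let $a\in\mathcal H$, and let $b$ be a function with $|b|\le2$. Then $\langle b(u(X)-\widehat P),a\rangle$ is a sum of $d$ independent centered terms, bounded by $4\|a(i,\cdot)\|$. Diagonalizing $M$, and using the inequalities of Hoeffding and Jensen, we get
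\begin{equation}\label{subg}
\E\|b(u(X)-\widehat P)\|_M^2\le4,\qquad \E\exp\big(c\|b(u(X)-\widehat P)\|_M^2\big)\le2 .
\end{equation}
Take $T=C_0\sqrt{\log(1/\eta)}$ with $C_0$ a large absolute constant, and let
$E=\{x:\|u(x)/\widehat P-1\|_M\le T/2\}$. Then $P(E^c)\le\eta^2$. Since
\[
u(X+h)/\widehat P-1=v(h)+u(h)\big(u(X)/\widehat P-1\big),
\]
we also have $P(E-h)\le\eta^2$ whenever $\|v(h)\|_M\ge T$. Lemma \ref{jump} and \eqref{H1} give, for every $M\in\mathcal M$,
\begin{equation}\label{tail}
\nu\{\|v\|_M\ge T\}\le
\begin{cases}C\eta^2&\text{in case (i)},\\ C\eta&\text{in case (ii)}.\end{cases}
\end{equation}

(i) Let $(w,M)$ be a saddle point of
\[
\int\big(w\|v\|_M^2+(1-w)T^2\big)\,d\nu,
\]
minimized over functions $0\le w\le1$ and maximized over $M\in\mathcal M$. Then $w=1$ where $\|v\|_M<T$, and $w=0$ where $\|v\|_M>T$. Let $D'$ have the L\'evy measure $\nu'=w\nu$. By \eqref{tail}, the deleted mass is at most $C\eta^2$, so $d_H(D',P)\le C\eta$. By the maximality of $M$,
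\begin{equation}\label{K}
K:=\int\|v\|_M^2\,d\nu'=\sup_{\|a\|\le1}\int|\langle v,a\rangle|^2\,d\nu' .
\end{equation}
We claim that $K\le C$. For small $\eta$, we have pointwise
$\int|v|^2d\nu'=-2\log|\widehat{D'}|\le1/200$.

Build $X\sim D'$ from a Poisson point process of intensity $\nu'$, and let $\xi=u(X)/\widehat{D'}-1$. Then $1+\xi$ is the product of $1+v(h)$ over the points $h$, multiplied by $\exp(-\int v\,d\nu')$. In its chaos expansion \cite[Chapter 18]{LP}, the first term $\xi_1$ is the compensated Poisson integral of $v$. The $j$th term of $\langle\xi,a\rangle$ has variance
\begin{equation}\label{chaos}
\frac1{j!}\int|\langle v(h_1)\cdots v(h_j),a\rangle|^2\,d\nu'^{\otimes j}\le\frac{K\|a\|^2}{200^{j-1}j!},
\end{equation}
where we used \eqref{K} in the variable $h_1$. Hence $\E\|\xi-\xi_1\|_M^2\le K/200$.

Let $(\tilde\xi,\tilde\xi_1)$ be the difference of two independent copies of $(\xi,\xi_1)$. The moment formulas for Poisson integrals give
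\[
\E\|\tilde\xi_1\|_M^2=2K,\qquad \E\|\tilde\xi_1\|_M^4\le12K^2+2T^2K .
\]
Put $R^2=12K+2T^2$. Since $\min(x,R)^2\ge x^2-x^4/R^2$, we get $\E\min(\|\tilde\xi_1\|_M,R)^2\ge K$. Therefore
\[
\big(\E\min(\|\tilde\xi\|_M,R)^2\big)^{1/2}\ge0.9\sqrt K .
\]
On the other hand, apply \eqref{H1} to the laws $D'\otimes D'$ and $P\otimes P$ and to the function $\min(\|(u(x)-u(x'))/\widehat{D'}\|_M,R)$. By \eqref{subg}, the same quantity is at most $\sqrt8+C\eta R$. As $\eta T\le C$, this proves $K\le C$ for small $\eta$.

For $\|a\|=1$, the function $\langle u,a\rangle$ now has variance at most $C$ under $D'$, by \eqref{chaos}. Its variance under $P$ is at most one. Let $\Delta=|\langle\widehat{D'}-\widehat P,a\rangle|$. Applying \eqref{H2} to $\langle u-\widehat P,a\rangle$ gives $\Delta\le C\eta(1+\Delta)$. This proves (i).

(ii) Apply the construction in (i) with $\sqrt{2\eta}$ in place of $\eta$. It deletes mass at most $C\eta$ and gives $\nu'$ with $K\le C$ in \eqref{K}. For $a$ in the unit ball of the span, let $\Phi_a=(|\langle v,a\rangle|-T)^+$.

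Let $\pi$ be a probability measure on this ball. Put $p_j(h)=\pi\{a:|\langle v(h),a\rangle|>2^jT\}$, so that $\int\Phi_a\,d\pi\le T\sum_{j\ge0}2^jp_j$. Let
\[
W=\Big\{h:\int|\langle v(h),a\rangle|^2\,d\pi\ge T^2\Big\}.
\]
By \eqref{tail}, $\nu'(W)\le C\eta$. Outside $W$, we have $4^jp_j\le1$. Draw $4^j$ independent vectors $a_l$ from $\pi$, and let $M_j\in\mathcal M$ be the average of the operators $\langle\cdot,a_l\rangle a_l$. For $h\notin W$,
\[
4^jp_j(h)\le2\big(1-(1-p_j(h))^{4^j}\big)\le2\,\Pb\big(\|v(h)\|_{M_j}\ge T\big).
\]
By \eqref{tail} again, $\int_{W^c}p_j\,d\nu'\le C\eta4^{-j}$. Consequently, $\int\min\{T,\int\Phi_a\,d\pi\}\,d\nu'\le CT\eta$ for every $\pi$. By the minimax theorem, there is a function $0\le w'\le1$ such that
\begin{equation}\label{excess}
\sup_{\|a\|\le1}\int\Phi_a\,w'd\nu'+T\int(1-w')\,d\nu'\le CT\eta .
\end{equation}
Let $D''$ have the L\'evy measure $w'\nu'$. The total deleted mass is at most $C\eta$, so $d_{TV}(D'',P)\le C\eta$.

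Fix $\|a\|=1$, and let $f=\operatorname{Re}\langle u,a\rangle$. Let $(X_t)$ be the L\'evy process with $X_1\sim D''$. The martingale $\E[f(X_1)\mid X_t]$ is a constant plus the compensated Poisson integral of $\operatorname{Re}\langle v(h),a_t\rangle$, where
\[
a_t=a\,\overline{u(X_{t-})\,\E u(X_{1-t})},\qquad \|a_t\|\le1 .
\]
Clip the integrand at $\pm T$. This gives $f(X_1)-\E f(X_1)=G_1+G_2$, where $G_1$ is the integral of the clipped part. By \eqref{excess}, $\E|G_2|\le CT\eta$. The exponential supermartingale and \eqref{K} give $\E e^{\pm G_1/T}\le e^{K/T^2}\le C$.

Couple $X_1$ with $X\sim P$ so that $\mathcal B=\{X_1\ne X\}$ has probability at most $C\eta$. The r.v.\ $f(X)-\E f(X)$ is sub-Gaussian, by Hoeffding's inequality. Hence $\Delta=|\E f(X_1)-\E f(X)|$ satisfies
\[
\Delta\le\E\big[\big(|G_1|+|G_2|+\Delta+|f(X)-\E f(X)|\big)\one_{\mathcal B}\big]\le CT\eta\log(1/\eta)+C\eta\Delta .
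\]
This proves (ii).
\end{proof}

\subsection{Laws close to a Poisson law}

\begin{lem}\label{oned}
Let $\lambda\ge1$, $s\in\Z$, and let $\nu$ be a finite measure on $\Z$. Let $\Delta$ be the root mean square over $[-\theta_0,\theta_0]$ of
\[
\psi(\theta)=\ii\theta s+\int(e^{\ii\theta h}-1)\,\nu(dh)-\lambda(e^{\ii\theta}-1).
\]
Then $|s|\le C\lambda^2\Delta$, and
\[
|\nu\{1\}-\lambda|+\int_{h\ne0,1}\min(h^2,\lambda)\,\nu(dh)\le C(\lambda\Delta+|s|).
\]
\end{lem}
\begin{proof}
Let $g(y)=1-\int_{-1/2}^{1/2}e^{\ii yz}dz$. Then $g''(0)=1/12$, $|g'(y)|\le C\min(1,|y|)$ and
\begin{equation}\label{g}
\min(y^2,4)/26\le g(y)\le \min(y^2/24,2) .
\end{equation}
Consider the functions
\begin{align*}
f_1(h)&=g(\theta_0h)\,g(\theta_0(h-1)),& f_2(h)&=g'(\theta_0h)\,g(\theta_0(h-1)),\\
f_3(h)&=g(\theta_0(h-\tfrac12))-g(\theta_0/2),& f_4(h)&=g(\theta_0h).
\end{align*}
Each has the form $\int_{-1}^1(e^{\ii\theta_0zh}-1)\omega(z)\,dz$ with $|\omega|\le C$. So each satisfies
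\begin{equation}\label{test}
sf'(0)+\int f\,d\nu-\lambda f(1)=\int_{-1}^1\psi(\theta_0z)\,\omega(z)\,dz=O(\Delta).
\end{equation}
The first three functions vanish at $0$ and $1$. As $f_1'(0)=0$, we get
\[
\int_{h\ne0,1}\min(1,\theta_0^4h^4)\,d\nu\le C\Delta .
\]
Next, $f_2'(0)\ge c\theta_0^3$, and $|f_2(h)|\le C\theta_0^{-1}\min(1,\theta_0^4h^4)$ on the integers. Hence $|s|\le C\theta_0^{-4}\Delta$.

By \eqref{g}, $f_3(h)\ge c\min(1,\theta_0^2h^2)$ for integers $h\ne0,1$. Also, $|f_3'(0)|\le C\theta_0^2$. This gives the bound on the integral in the lemma. Finally, $f_4'(0)=0$ and $f_4(1)\ge c\theta_0^2$, so \eqref{test} for $f_4$ gives the bound on $|\nu\{1\}-\lambda|$.
\end{proof}

Note that $e^{\psi}$ is the ratio of the characteristic functions of $\delta_s\CP(\nu)$ and $\mathrm{Poi}(\lambda)$. If these laws are within a small absolute constant in total variation, then continuity and $\psi(0)=0$ give $|\psi|\le2|e^\psi-1|$ on $[-\theta_0,\theta_0]$. We use this below.

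\subsection{Proof of Theorem \ref{thmL}}
The ID laws form a weakly closed set that does not contain $\mathrm{Bin}(n,\frac12)$. We may therefore assume that $n$ is large.

Let $d\le k-1$, let $x_1,\dots,x_d$ be linearly independent over the rationals, and let
\[
F=(1-q)\delta_0+\frac qd\sum_{i=1}^d\delta_{x_i},\qquad \lambda=\frac{nq}d,\qquad q\le\frac12 .
\]
Identify the group $\Gamma$ generated by the $x_i$ with $\Z^d$. Then $F^n$ is a multinomial law $Q$. The laws $Q$ and $P$ agree conditionally on the sum of the coordinates, so $d_H(Q,P)\le2q$ by \eqref{BP}.

Suppose that an ID law on $\R$ is within a small constant of $F^n$. It has an atom, so it is TCP. Apply Lemma \ref{jump} with $F^n$ in place of $P$, $E=\Gamma$ and $W=\R\setminus\Gamma$. It shows that deleting the jumps outside $\Gamma$ multiplies the distance to $F^n$ by at most four, in either metric. The new law is carried by a coset of $\Gamma$, which must be $\Gamma$ itself. Thus it suffices to consider TCP laws $D=\delta_s\CP(\nu)$ on $\Z^d$.

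Let $b$ be a small absolute constant. The constants $c,C$ in Steps 1 and 2 do not depend on $b$.

\emph{Step 1: the binomial case.} Take $d=1$ and $q=bn^{-2/3}$, and suppose that $d_{TV}(D,Q)\le bq$. Expanding $n\log(1+q(e^{\ii\theta}-1))$, we obtain
\[
\psi(\theta)=-\tfrac12nq^2(e^{\ii\theta}-1)^2+O(bq),\qquad|\theta|\le\theta_0 .
\]
Thus $\Delta\le Cq$, and Lemma \ref{oned} gives $|s|\le C\lambda^2q=Cb^3$. So $s=0$. Now \eqref{test} for $f_3$ gives
\[
0\le\int f_3\,d\nu=-\tfrac12nq^2f_3(2)+O(bq)\le-cq+Cbq,
\]
which is false for small $b$. Hence $\Psi_H(n,k)\ge\Psi_{TV}(n,k)\ge \frac14b^2n^{-2/3}$.

\emph{Step 2: many coordinates.} Let $\ell=1$ for the Hellinger distance, and $\ell=\log^{3/2}n$ for total variation. Assume that $\lambda\ge n^{1/5}$, $q\le b$, $\ell\le b\sqrt d$, and that
\begin{equation}\label{cases}
\text{either}\quad \ell\lambda^2q\le b\sqrt d\qquad\text{or}\qquad \ell\lambda\le b\sqrt d .
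\end{equation}
We claim that the distance between $D$ and $Q$ exceeds $bq$. Suppose not.

The set $E=\{x:\max_i|x_i-\lambda|\le\lambda/2\}$ satisfies $P(E^c)\le n^{-2}\le q^2$. By Lemma \ref{jump}, we can delete all jumps with $\max_i|h_i|>\lambda$ and remain within $Cq$ of $P$. Next, apply Proposition \ref{bessel}. We obtain a measure $\nu'\le\nu$ whose marginals $\nu_i'$, together with $s_i$, have errors $\Delta_i$ in Lemma \ref{oned} that satisfy $\sum_i\Delta_i^2\le C\ell^2q^2$.

So there is a set $\mathcal I$ of at least $d/2$ indices on which $\Delta_i\le C\ell q/\sqrt d\le Cbq$. For these indices, $|s_i|\le C\ell\lambda^2q/\sqrt d$. In the first case of \eqref{cases}, this forces $s_i=0$. In the second, it gives $|s_i|\le Cb\lambda q$. Since $|h|\le\min(h^2,\lambda)$ on the support of $\nu_i'$, Lemma \ref{oned} yields, in both cases,
\begin{equation}\label{ones}
\nu_i'\{1\}-\int_{h\ne0,1}|h|\,\nu_i'(dh)\ge\lambda(1-Cbq),\qquad i\in\mathcal I .
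\end{equation}

Let $\Sigma(h)=\sum_{i\in\mathcal I}h_i$ and $\tau=(d\lambda)^{-1/2}$. We have
\[
\min(|\Sigma(h)|,d)\ge\sum_{i\in\mathcal I}\big(\one_{\{h_i=1\}}-|h_i|\one_{\{h_i\ne0,1\}}\big).
\]
Also, \eqref{g} implies $g(\tau j)\ge g(\tau)\min(|j|,d)$ for every integer $j$. Since $g\ge0$ and $\nu\ge\nu'$, inequality \eqref{ones} gives
\begin{equation}\label{low}
\int g(\tau\Sigma(h))\,\nu(dh)\ge g(\tau)\,|\mathcal I|\lambda\,(1-Cbq).
\end{equation}
The left side equals $-\int_{-1/2}^{1/2}\log|\E_De^{\ii z\tau\Sigma}|\,dz$. Under $Q$, the r.v.\ $\Sigma$ is $\mathrm{Bin}(n,q')$, where $q'=|\mathcal I|\lambda/n\ge q/2$. For $|z|\le\frac12$,
\[
-\log|\E_Qe^{\ii z\tau\Sigma}|=nq'(1-q')(1-\cos z\tau)+O(1/n).
\]
Replacing $Q$ by $D$ changes this by $O(bq)$. Thus the left side of \eqref{low} is at most
\[
g(\tau)|\mathcal I|\lambda(1-q/2)+C(bq+1/n).
\]
As $g(\tau)|\mathcal I|\lambda\ge1/52$, we get $q\le C(bq+1/n)$. Since $nq\ge n^{1/5}$, this is false for small $b$ and large $n$. The claim follows.

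\emph{Step 3: choice of parameters.} Fix $b$, and let $d=\min\{k-1,\lfloor n^{2/3}\rfloor\}$. Then $\min\{1,\eps(n,k)\}\le C\eps(n,d)$. If $\ell>b\sqrt d$, then $\eps(n,d)\le C\ell^{5/3}n^{-2/3}$, and Step 1 suffices. Otherwise, take
\[
\lambda=\frac b\ell\max\big\{n^{1/3}d^{-1/6},\,d^{1/2}\big\}.
\]
Then $\lambda\ge bn^{1/4}/\ell\ge n^{1/5}$, and $q=d\lambda/n$ satisfies $b\,\eps(n,d)/(2\ell)\le q\le b$. The first or the second condition in \eqref{cases} holds, according as the first or the second term attains the maximum. Step 2 gives the lower bound $c\,\eps(n,d)/\ell$. The theorem is proved. \qed

\medskip
Theorems \ref{thmU} and \ref{thmL} give \eqref{main}, and the following corollary.

\begin{cor}
\textup{(i)} For each fixed $k\ge2$, $\Psi_{TV}(n,k)$ has the exact order $n^{-2/3}$.

\textup{(ii)} For positive integers $k_n$, we have $\Psi_{TV}(n,k_n)\to0$ if and only if $k_n=o(n^{2/3})$.
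\end{cor}
\begin{proof}
Part (i) is immediate. For (ii), use $\frac12\Psi_H^2\le\Psi_{TV}\le\Psi_H$, and note that $\eps(n,k_n)\to0$ exactly when $k_n=o(n^{2/3})$.
\end{proof}

\begin{rem}
We have not determined whether a logarithmic factor is needed in the total variation lower bound when $k$ grows. For $k=1$, we do not claim that Theorem \ref{thmU} is sharp.
\end{rem}

\section{Mixed bilateral gamma stock models}\label{stock}
\noindent
We return to the setting of \cite{BV}. A BG r.v.\ is a difference of two independent gamma r.v.s. A translated linear combination of independent BG r.v.s is self-decomposable. It is therefore unimodal, by Yamazato's theorem \cite{Yam}.

Suppose that in each period one of $k$ regimes is drawn, independently and with fixed probabilities, and that the log-return in each regime has such a law. The price after $n$ periods is $S_n=S_0\exp(R_1+\dots+R_n)$, where the $R_i$ are independent with a common law in $\mathcal U_k$.

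\begin{cor}
For each $n$, there is a compound Poisson process with drift $(Z_t)$ such that $\widetilde S_n=S_0e^{Z_n}$ has the following properties.
\begin{itemize}
\item[(i)] For every Borel payoff $\Phi$ with $0\le\Phi\le K$,
\[
\Big|\sqrt{\E\Phi(S_n)}-\sqrt{\E\Phi(\widetilde S_n)}\Big|\le C\sqrt K\,\eps(n,k).
\]
\item[(ii)] Any test between the laws of $S_n$ and $\widetilde S_n$, based on $m$ independent observations, has error probabilities whose sum is at least $1-C\sqrt m\,\eps(n,k)$.
\end{itemize}
The constant $C$ does not depend on the regime probabilities, translations, weights or gamma parameters.
\end{cor}
\begin{proof}
Let $Z_n$ have the law $D$ of Theorem \ref{thmU}. Part (i) is \eqref{H1} with $f=\sqrt\Phi$. Part (ii) follows from $d_{TV}\le d_H$ and the subadditivity of $d_H^2$ on product measures.
\end{proof}

\begin{rem}
Part (i) covers puts and digital options at all strikes simultaneously. The process depends on the maturity $n$, and we do not assert that its discounted exponential is a martingale. The lower bounds of Section \ref{lower} concern the whole class $\mathcal U_k$, and are not asserted for BG mixtures alone.
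\end{rem}

\begin{thebibliography}{99}
\bibitem{Arak} T. V. Arak, On the convergence rate in Kolmogorov's uniform limit theorem, I, II. \emph{Theory Probab. Appl.} \textbf{26} (1981).
\bibitem{AZ} T. V. Arak and A. Yu. Zaitsev, Uniform limit theorems for sums of independent random variables. \emph{Proc. Steklov Inst. Math.} \textbf{174} (1988).
\bibitem{BLX} A. D. Barbour, M. J. Luczak and A. Xia, Multivariate approximation in total variation, II: discrete normal approximation. \emph{Ann. Probab.} \textbf{46} (2018).
\bibitem{BV} K. Barman and P. Vellaisamy, Linear combination of bilateral gamma random variables: distributional theory and approximations. arXiv:2603.22112 (2026).
\bibitem{Car} A. V. Carter, Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.} \textbf{30} (2002).
\bibitem{CJ} V. \v{C}ekanavi\v{c}ius and S. Jokubauskien\.{e}, Multidimensional compound Poisson approximations for symmetric distributions. arXiv:2601.16554 (2026).
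\bibitem{CN} V. \v{C}ekanavi\v{c}ius and S. Y. Novak, Compound Poisson approximation. \emph{Probab. Surv.} \textbf{19} (2022), 271--350.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.
\bibitem{Kol} A. N. Kolmogorov, Two uniform limit theorems for sums of independent random variables. \emph{Theory Probab. Appl.} \textbf{1} (1956).
\bibitem{KHJ} I. Kontoyiannis, P. Harremo\"es and O. Johnson, Entropy and the law of small numbers. \emph{IEEE Trans. Inform. Theory} \textbf{51} (2005).
\bibitem{KT} U. K\"uchler and S. Tappe, Bilateral gamma distributions and processes in financial mathematics. \emph{Stochastic Process. Appl.} \textbf{118} (2008).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
\bibitem{LeCam} L. Le Cam, On the distribution of sums of independent random variables. In \emph{Bernoulli, Bayes, Laplace}. Springer, 1965.
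\bibitem{Mau} B. Maurey, Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} \textbf{11} (1974).
\bibitem{Mes} L. D. Meshalkin, On the approximation of distributions of sums by infinitely divisible laws. \emph{Theory Probab. Appl.} \textbf{6} (1961).
\bibitem{Pet} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Pre} E. L. Presman, Approximation of binomial distributions by infinitely divisible ones. \emph{Theory Probab. Appl.} \textbf{28} (1983).
\bibitem{Pro} Yu. V. Prokhorov, On sums of identically distributed random variables. \emph{Dokl. Akad. Nauk SSSR} \textbf{105} (1955).
\bibitem{Roos} B. Roos, On the rate of multivariate Poisson convergence. \emph{J. Multivariate Anal.} \textbf{69} (1999).
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
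\bibitem{SCV} J. Steinhardt, M. Charikar and G. Valiant, Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Proc. ITCS} (2018).
\bibitem{Yam} M. Yamazato, Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} \textbf{6} (1978).
\bibitem{Zai} A. Yu. Zaitsev, An example of a distribution whose set of $n$-fold convolutions is uniformly separated from the set of infinitely divisible laws in the sense of the variation distance. \emph{Theory Probab. Appl.} \textbf{36} (1991).
\end{thebibliography}

\end{document}
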